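# Optimal Hardness of Subset Selection in Noise Under a Strong Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that noisy data are generated by $k$ columns of an $m\times n$ dictionary in which any $m$ columns are independent. A subset of $m$ columns always represents the signal, and this is the sparsity guaranteed for the stable fixed points of regularized FOCUSS. Assuming that planted cliques in $N$-vertex graphs take time $N^{\Omega(\log N)}$ to detect, we show that no polynomial-time algorithm has a better guarantee on polynomially overcomplete dictionaries. For $k=O(\log^2n)$, none can guarantee $0.99m$ columns at an inverse-polynomial noise level, or $m-1$ columns at an exponentially small one. The constants depend on the exponent of the running time.**

**Random amplitudes alone do not remove this barrier. For constant $k$, a worst-case support, and independent random signs, the same assumption excludes $0.99m$ columns at noise level $n^{-O(\log n)}$, and $m-2$ columns at exponentially small noise. These bounds persist for amplitudes uniform on $Q=k^{o(1)}$ equally spaced levels when $e^{\sqrt{\ln n}}\le k\le n^{o(1/\ln\ln n)}$. In that range we also prove an unconditional converse. If $Q\ge k^{C\ln\ln n}$ and the noise level is known and at least $2^{-n}$, a reweighting algorithm needs only $n^{o(1)}$ columns, for every dictionary and support.**

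***Index Terms*—Basic solutions, FOCUSS, hardness of approximation, planted clique, regularization, sparsity, subset selection.**

## I. Introduction

Subset selection is the task of representing a signal in $\mathbb R^m$ by a few columns of an $m\times n$ dictionary. Rao, Engan, Cotter, Palmer, and Kreutz-Delgado [1] derived the regularized FOCUSS algorithm for this task from a Bayesian model of noisy data. Assuming only that any $m$ columns are independent, they showed that its stable fixed points are basic solutions, which have at most $m$ nonzero entries. Any $m$ columns achieve that much. In their simulations, where $k$ columns receive random amplitudes, the algorithm typically selects a number close to $k$. This leaves two questions. Can any efficient algorithm guarantee fewer than $m$ columns under the same assumption on the dictionary? Does it help that the amplitudes are random?

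Known lower bounds answer neither question for very sparse signals. Finding the smallest subset is NP-hard [2]. Foster, Karloff, and Thaler [3] exclude subsets of size $k\,2^{\log^{1-\delta}n}$ unless NP has randomized quasi-polynomial algorithms, and of size $k\,n^{\Omega(1)}$ under a projection games conjecture. In both reductions $k$ grows polynomially with $n$. Other lower bounds concern outputs with at most $k$ columns [4], [5], or the dependence on a restricted condition number [6]. All of them choose the amplitudes adversarially. On the positive side, random signs and a random support suffice for incoherent dictionaries [7], and a random support permits nontrivial prediction for arbitrary dictionaries [8].

This paper addresses both questions under a strong form of the planted clique hypothesis. First, the bound of $m$ columns is the best possible in polynomial time, even for $k=O(\log^2n)$. Saving one column is hard at exponentially small noise, and saving one percent is hard at inverse-polynomial noise. Second, essentially the same holds at somewhat smaller noise when $k$ is constant and the amplitudes are independent random signs. Third, the number of random bits per amplitude is decisive. For $e^{\sqrt{\ln n}}\le k\le n^{o(1/\ln\ln n)}$ and small noise, $o(\log k)$ bits leave the problem maximally hard, while $O(\log k\,\log\log n)$ bits reduce the attainable subset size to $n^{o(1)}$.

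Section II states the model and the hypothesis. Section III constructs the hard dictionaries, and Section IV proves the lower bounds. Section V gives the algorithm for finely quantized amplitudes. Section VI discusses the limits of these results.

## II. Subset Selection in Noisy Environments

### A. Model

The data are
$$b=Ax+v,\qquad v\sim\mathcal N(0,\sigma^2I),\qquad 2^{-n}\le\sigma\le1, \tag{1}$$
where $x\in[-1,1]^n$ has at most $k$ nonzero entries. A dictionary is *admissible* if its columns have unit norm and any $m$ of them are linearly independent. A set $T$ of columns *fits* if
$$\operatorname{dist}(Ax,\operatorname{span}A_T)\le n\sigma. \tag{2}$$
This is a lenient requirement. It holds whenever some estimate $\hat x$ supported on $T$ has denoising error $\|A\hat x-Ax\|\le n\sigma$. Exhaustive search over sets of $k$ columns has error at most $2\|v\|\approx2\sigma\sqrt m$.

An algorithm *selects $t$ columns* if, given $(A,b,\sigma,k)$, it returns a fitting set of size at most $t$ with probability at least $0.9$. The probability is over the noise, the algorithm's coins, and the amplitudes if they are random. Inputs may be read to any precision. Parameters depending on $n$ are assumed to be efficiently computable, and $\log$ has base two.

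### B. Hardness Assumption

*Hypothesis PC:* There are constants $\delta\in(0,1/2)$ and $c_0>0$ with the following property. No randomized algorithm with running time $N^{c_0\log N}$ distinguishes, for all large $N$ and with error at most $1/3$ in each case, between

- a uniformly random graph on $N$ vertices (the *null* case), and
- such a graph with a clique added on $\lceil N^\delta\rceil$ random vertices (the *planted* case).

This is the strongish planted clique hypothesis of Manurangsi, Rubinstein, and Schramm [9], stated with a fixed constant $c_0$ in place of their $o(1)$.

## III. Construction of Hard Dictionaries

Fix a small constant $\gamma>0$, and set
$$d=\Big\lceil\frac8{\gamma\delta}\Big\rceil,\quad \Delta=4\Big\lceil\frac{8d}\delta\Big\rceil,\quad \ell=\lceil\gamma\log N\rceil,\quad M=\lceil N^{(1-\delta/2)\ell}\rceil,\quad s=M^{\delta/(4d)}.$$
The dictionaries will have dimensions
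$$n=M^8,\qquad m=\lceil n^c\rceil,\qquad c=\delta/(40d). \tag{3}$$
For large $N$ we have $2m\le s\le M$.

### A. A Graph With No Small Dense Subgraph

We use a randomized graph product [10], which was applied to planted cliques in [9]. Here we need to control subgraphs whose size is a fixed power of $M$.

Given a graph $G$ on $N$ vertices, fix disjoint vertex sets $V_1,V_2$ of size $\lfloor N/2\rfloor$. Form a bipartite graph $H$ with nodes $1,\dots,M$ on each side. Each left node receives an independent uniform tuple from $V_1^\ell$, and each right node receives one from $V_2^\ell$. Two nodes are adjacent if all $\ell^2$ pairs between their tuples are edges of $G$.

Call $H$ *sparse* if, in every subgraph with at most $s$ nodes, at least half of the nodes have degree at most $\Delta$.

*Lemma 1:*

(a) In the planted case, except with probability $e^{-N^{\Omega(1)}}$, at least $N$ nodes on each side have their tuples inside the clique. These nodes form a complete bipartite subgraph.

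(b) In the null case, $H$ is sparse with probability $1-o(1)$.

*Proof:* (a) Except with probability $e^{-N^{\Omega(1)}}$, each $V_i$ contains at least $N^\delta/4$ clique vertices. The expected number of such nodes on a side is then at least $M(N^{\delta-1}/2)^\ell\ge2N$. The Chernoff bound gives the claim.

(b) Put $b_0=\lceil3\log N\rceil$ and $p=(b_0/\lfloor N/2\rfloor)^\ell=N^{-(1-o(1))\ell}$. Two events have probability $1-o(1)$.

1. Any $b_0$ vertices in one $V_i$ have fewer than $b_0$ common neighbors in the other. The failure probability is at most $N^{2b_0}2^{-b_0^2}$.
2. Any $d$ nodes on one side are *wide*, meaning that their tuples contain at least $b_0$ distinct vertices. The failure probability is at most $2M^dN^{b_0}p^d=N^{b_0-(\delta/2-o(1))d\ell}$, and $\delta d\ell/2\ge4\log N$.

Suppose that a subgraph with $t\le s$ nodes has minimum degree at least $\Delta/4$. In a random ordering of its nodes, a given node has fewer than $d$ earlier neighbors with probability at most $4d/\Delta\le\delta/8$. Hence, in some ordering, at least $(1-\delta/8)t$ nodes have $d$ earlier neighbors. Mark those nodes, and record $d$ earlier neighbors of each. There are at most $(2M)^t(2s^d)^t$ such records.

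Fix a graph $G$ satisfying the first event, fix a record, and reveal the tuples in the recorded order. If the recorded neighbors of a marked node are wide, its tuple must lie in a known set of fewer than $b_0$ vertices. This has conditional probability at most $p$. The probability that some record is realized with all its recorded sets wide is therefore at most
$$\sum_{t\ge1}\big(4Ms^dp^{1-\delta/8}\big)^t\le\sum_{t\ge1}N^{-(\delta/8-o(1))\ell t}=o(1).$$
Thus, with probability $1-o(1)$, every subgraph on at most $s$ nodes has a node of degree below $\Delta/4$. Deleting such nodes one at a time shows that every such subgraph has average degree below $\Delta/2$. This implies that $H$ is sparse. □

### B. From Edges to Columns

Choose rational *labels* $p_1,\dots,p_M\in\mathbb R^r$, of norm at most one, such that
$$\|z\|_1\le K\Big\|\sum_uz_up_u\Big\|\quad\text{whenever $z$ has at most $\Delta$ nonzero entries.} \tag{4}$$
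We use two choices.

*Incoherent labels:* Take random sign vectors divided by $\sqrt r$, where $r=O(\Delta^2\log M)$ is a perfect square. With probability $1-o(1)$, all their pairwise inner products have modulus at most $1/(2\Delta)$. Gershgorin's theorem then gives $K=\sqrt{2\Delta}$.

*Vandermonde labels:* Take $r=\Delta$ and $p_u=(1,u,\dots,u^{r-1})/(rM^r)$. The coefficients of a Lagrange polynomial on at most $r$ points of $\{1,\dots,M\}$ have $\ell_1$ norm at most $(M+1)^{r-1}$. Hence $K=M^{2r}$ suffices for large $M$.

Give each node of $H$ its own block of $r$ coordinates. For an edge $e=(u,u')$, let $g_e$ contain $p_{u'}$ in the block of the left node $u$, contain $p_u$ in the block of the right node $u'$, and vanish elsewhere. These vectors form a bipartite rigidity matrix in the sense of [11]. Encoding cliques as linear dependencies is also familiar from hardness proofs for the spark [12].

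*Lemma 2:*

(a) A complete bipartite subgraph with $r+1$ nodes on each side has an edge $e_0$ such that
$$g_{e_0}=\sum_{e\ne e_0}z_eg_e,\qquad|z_e|\le1, \tag{5}$$
where the sum is over its other edges. With Vandermonde labels, each $z_e$ is an integer divided by a product of $2r$ integers in $[1,M]$.

(b) If $H$ is sparse, then for every edge $e_0$ and every set $F$ of fewer than $m$ other edges,
$$\operatorname{dist}(g_{e_0},\operatorname{span}\{g_e:e\in F\})\ge\eta:=\frac{(1+K)^{-\log(4m)}}{\sqrt{2m}}. \tag{6}$$

*Proof:* (a) Any $r+1$ labels are dependent. Take nontrivial relations $\sum\alpha_up_u=0$ on the left and $\sum\beta_{u'}p_{u'}=0$ on the right. Checking each block gives $\sum\alpha_u\beta_{u'}g_{(u,u')}=0$. Let $e_0$ have the coefficient of largest modulus. For Vandermonde labels, take $\alpha_u=1/\prod_{w\ne u}(u-w)$, with $w$ ranging over the chosen left nodes, and define $\beta$ likewise.

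(b) Let $w=\sum z_eg_e$ be any combination over $F\cup\{e_0\}$ with $z_{e_0}=1$. These edges touch at most $2m\le s$ nodes. The sum $E$ of the norms of the blocks $w_u$ therefore satisfies $E\le\sqrt{2m}\,\|w\|$.

Delete the nodes of this subgraph in rounds. In each round, delete all nodes of current degree at most $\Delta$, together with their edges. At most $\log(4m)$ rounds are needed. Let $Z_i$ be the sum of $|z_e|$ over the edges deleted in the first $i$ rounds. For a node $u$ deleted in round $i$, (4) gives
$$\sum_{e\ni u\text{ still present}}|z_e|\le K\Big(\|w_u\|+\sum_{e\ni u\text{ deleted earlier}}|z_e|\Big).$$
An edge deleted earlier has at most one surviving endpoint. Summing over $u$ gives $Z_i+E\le(1+K)(Z_{i-1}+E)$. Consequently $1\le\|z\|_1\le(1+K)^{\log(4m)}E$. □

For a constant $C_1$ depending on $\gamma$ and $\delta$, we have $\eta\ge n^{-C_1}$ with incoherent labels and $\eta\ge n^{-C_1\log n}$ with Vandermonde labels.

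### C. Making All Amplitudes Equal

To use random signs, we must replace the coefficients in (5) by ones. Including a multiple of $g_e$ for every possible $z_e$ would create too many columns. We split each coefficient into a few pieces instead. Let $r=\Delta$ and
$$\Theta=\{a/q^i:\ a,q,i\in\mathbb Z,\ |a|\le M^2,\ 1\le q\le M^2,\ 0\le i\le2r\},$$
so that $|\Theta|=O(M^4)$.

*Lemma 3:* With Vandermonde labels, each $z_e$ in (5) is a sum of exactly $4r+2$ elements of $\Theta$.

*Proof:* The denominator is at most $M^{2r}$, and its prime factors are at most $M$. Factor it into powers of distinct primes.

A prime power $P>M$ divides $q^i$, where $q\in(M,M^2]$ is a power of the same prime and $i=\lceil\log_MP\rceil\le2\log_MP$. Group the remaining prime powers into products in $(M,M^2]$, with at most one smaller product left over. The denominator then divides $\prod_lq_l^{i_l}$, where the $q_l\le M^2$ are pairwise coprime, $i_l\le2r$, and $\sum_li_l\le4r+1$.

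The Chinese remainder theorem gives $z_e=a_0+\sum_la_l/q_l^{i_l}$, with integers $a_0$ and $0\le a_l<q_l^{i_l}$. Since $|z_e|\le1$, we have $|a_0|\le4r+2$. Expand each $a_l$ in base $q_l$, and pad the resulting sum with zeros. □

### D. Reducing the Number of Rows

*Lemma 4:* Fix vectors $f_1,\dots,f_n$ of norm at most $n$, a combination $w=\sum z_if_i$, and integers $1\le j\le m'\le m$. Let $\Phi$ be a matrix with $m'$ rows, and let $\psi_1,\dots,\psi_n\in\mathbb R^{m'}$, all with independent standard normal entries. Put
$$\bar a_i=(\Phi f_i+\sigma\psi_i)/n^3. \tag{7}$$
With probability $1-o(1)$, every $i$ satisfies
$$\|\bar a_i\|\le\tfrac12,\qquad\|\bar a_i-\Phi f_i/n^3\|\le\sigma/n^2, \tag{8}$$
and every $T$ with $|T|\le m'-j$ satisfies
$$\operatorname{dist}\Big(\sum z_i\bar a_i,\operatorname{span}\bar a_T\Big)\ge n^{-3-3m/j}\operatorname{dist}(w,\operatorname{span}f_T). \tag{9}$$

*Proof:* Gaussian tail bounds give (8). For (9), note that $n^3\bar a_i$ is the image of $\tilde f_i=(f_i,\sigma e_i)$ under a standard Gaussian matrix, where $e_i$ is a coordinate vector. Let $\rho$ be the distance from $\sum z_i\tilde f_i$ to $\operatorname{span}\tilde f_T$. Then $\rho\ge\operatorname{dist}(w,\operatorname{span}f_T)$.

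The Gaussian matrix acts independently on this span and on the orthogonal residual. The distance between the images is therefore $\rho$ times a chi variable with at least $j$ degrees of freedom. Such a variable is at most $u$ with probability at most $u^j$. Take $u=n^{-3m/j}$ and sum over the at most $(n+1)^m$ sets $T$. □

The vectors (7) have a joint density. This will make our dictionaries admissible almost surely.

## IV. Hardness Results

We present two results. The first allows arbitrary amplitudes and covers inverse-polynomial noise. The second concerns random amplitudes and covers constant sparsity. In both, $j$ is the number of columns to be saved relative to a basic solution.

*Theorem 1:* Assume Hypothesis PC. For every $D\ge1$ there are $c,C>0$ with the following property. Let
$$m=\lceil n^c\rceil,\qquad C\log^2n\le k\le m,\qquad1\le j\le m,\qquad2^{-n}\le\sigma\le n^{-Cm/j}.$$
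No algorithm with running time $n^D$ selects $m-j$ columns for all large $n$, all admissible $A$, and all $x\in[-1,1]^n$ with at most $k$ nonzero entries.

*Proof:* Suppose that such an algorithm exists. Given $G$, form $H$ and choose incoherent labels. For each edge $e_0$ of $H$, do the following.

1. Let $f_1,\dots,f_n$ be the vectors $g_e$ with $e\ne e_0$, padded with zero vectors.
2. Form (7) with $m'=m$, and put $a_i=\bar a_i/\|\bar a_i\|$.
3. Run the algorithm for $n^D$ steps on $A$ and $b=\Phi g_{e_0}/n^3+v$.
4. If it returns a set $T$ with $|T|<m$, let $F$ be the set of edges used by $T$. Declare "planted" if (6) fails.

If no edge produces this declaration, declare "null."

In the null case, Lemmas 1(b) and 2(b) show that the answer is correct with probability $1-o(1)$.

In the planted case, $r+1\le N$, so Lemmas 1(a) and 2(a) supply a relation (5) with at most $(r+1)^2\le C\log^2n$ terms. Consider the run for its edge $e_0$. Set $x_i=z_i\|\bar a_i\|$, so that $Ax=\sum z_i\bar a_i$. By (8), the mean of $b$ differs from $Ax$ by at most $k\sigma/n^2$. The input is thus within total variation $o(1)$ of an instance of (1). With probability at least $0.9-o(1)$, the returned set fits and has size at most $m-j$. By (9),
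$$\operatorname{dist}(g_{e_0},\operatorname{span}f_T)\le n^{4+3m/j}\sigma<\eta$$
when $C$ is large enough. The answer is then "planted."

There are at most $M^2$ runs. The total time is at most $M^{C_2D}\le N^{C_2D\ell}$ for large $N$, where $C_2$ is an absolute constant. Choosing $\gamma=c_0/(2C_2D)$ contradicts Hypothesis PC. □

For random amplitudes, a reduction cannot generally form $Ax$ without knowing the support. We therefore use many independent copies of the construction. The input graph is placed in a copy whose amplitudes happen to be all ones, since that copy contributes the known vector $g_{e_0}$.

*Theorem 2:* Assume Hypothesis PC. For every $D\ge1$ there are $c,C>0$ with the following property. Let $\mathcal L$ be an efficiently samplable distribution on $[-1,1]$, possibly depending on $n$, that gives the value $1$ probability at least $\pi>0$. Let
$$m=\lceil n^c\rceil,\qquad(2/\pi)^C\le k\le m,\qquad2\le j\le m,\qquad2^{-n}\le\sigma\le n^{-C(m/j+\log n)}.$$
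No algorithm with running time $n^D$ selects $m-j$ columns for all large $n$, all admissible $A$, and all supports of size $k$, when the amplitudes on the support are drawn independently from $\mathcal L$.

*Proof:* Use Vandermonde labels, so that $r$ is constant. We first describe a random dictionary and support, and then simulate them from an input graph.

*One copy.* Draw a planted graph and form $H$. Apply Lemma 2(a) to the first $r+1$ nodes on each side whose tuples lie in the clique. This gives an edge $e_0$. For every edge $e\ne e_0$ of $H$, every slot in $\{1,\dots,4r+2\}$, every $\theta\in\Theta$, and each tag $\pm$, list the vector $\theta g_e/2$. The list has $O(M^6)$ entries and depends only on $H$ and $e_0$.

By Lemma 3, there is a set of
$$k_0=2(4r+2)\big((r+1)^2-1\big)$$
entries that sum to $g_{e_0}$ and come in pairs differing only in their tags. Call this set the support of the copy.

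*The dictionary.* Take $B=\lceil3\pi^{-k_0}\rceil$ independent copies, placed in mutually orthogonal coordinate spaces. For large $C$, we have $Bk_0\le k\le M$. By Lemma 1(a), all copies exist with probability $1-o(1)$.

Pad the combined list with zero vectors, tagged $+$, to obtain $f_1,\dots,f_n$. Let $S$ be the union of the supports, enlarged to size $k$ with padding entries. Form (7) with $m'=m-1$, and set
$$a_i=\Big(\bar a_i,\ \pm\sqrt{1-\|\bar a_i\|^2}\Big),$$
with the sign given by the tag. On the event (8), this dictionary is almost surely admissible.

Now draw the amplitudes independently of $(A,S)$. Call a copy *aligned* if all $k_0$ of its amplitudes equal $1$. Some copy is aligned with probability at least $1-e^{-3}$. By (8), an aligned copy contributes $(\Phi g_{e_0}/n^3,0)$ to $Ax$, up to an error $O(\sigma/n^2)$. Indeed, the last coordinates cancel to this accuracy within each pair.

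*Simulation.* Given $G$, draw the amplitudes first. If no copy is aligned, declare "null." Otherwise, build the first aligned copy from $G$, and generate every other copy from a fresh planted graph with a known clique.

For each possible edge $e_0$ in the copy built from $G$, form $A$. Form $b$ by adding the noise, the known contributions of all other entries of $S$, and $(\Phi g_{e_0}/n^3,0)$. Run the algorithm and apply step 4 of the previous proof, taking $F$ to be the edges of this copy used by $T$.

In the null case, the answer is again correct with probability $1-o(1)$.

In the planted case, the copies are independent and identically distributed whatever amplitudes were drawn. For the correct $e_0$, the input therefore agrees with the experiment above, up to total variation $e^{-3}+o(1)$. Suppose that the returned set fits and has size at most $m-j$. Deleting the last row cannot increase the distance in (2). Apply (9) with $j-1\ge j/2$ in place of $j$, and project onto the coordinates of the aligned copy. This gives
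$$\operatorname{dist}(g_{e_0},\operatorname{span}\{g_e:e\in F\})\le n^{4+6m/j}\sigma<\eta$$
for large $C$. The answer is thus "planted" with probability at least $0.9-e^{-3}-o(1)>2/3$. The running time is bounded as before, which contradicts Hypothesis PC. □

Taking $j=\lfloor m/100\rfloor$ gives the noise levels $n^{-O(1)}$ and $n^{-O(\log n)}$ stated in the abstract. Taking $j=1$ in Theorem 1 shows that the sparsity bound of [1] cannot be lowered at all by a polynomial-time method whose output must fit. For random signs, $\pi=1/2$, so Theorem 2 applies with constant $k$. It therefore also excludes running time $f(k)\,n^{O(1)}$ for every function $f$.

## V. A Method for Finely Quantized Amplitudes

Theorem 2 needs an amplitude value whose probability is at least a small negative power of $k$. We now show that this requirement is nearly necessary. The result is a smoothed analysis in the sense of [13], and it uses no hardness assumption.

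### A. The Algorithm

Fix $\kappa\in(0,1]$ and $n\ge16$. Set
$$\tau=\sqrt{32\ln n},\quad\alpha=\frac\kappa{80\ln(1+\tau)},\quad\nu=\Big\lceil\sqrt{\frac{\ln n}{\ln\ln n}}\Big\rceil,\quad\Gamma=(2n)^{1/\nu},\quad w_{\max}=\frac{n^2}{\sigma^2}.$$

The regularization parameters are random. Draw independent exponential variables $X_t$ of rate $\alpha$, and put
$$\lambda_t=4^{-t}e^{-2X_t},\qquad R=\min\Big\{t:\sum_{u\le t}\lambda_u^{-1}>\sigma^{-2}\Big\}\le n+1. \tag{10}$$
By the Cauchy–Schwarz inequality, the matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_{R-1})-\sigma^2\mathbf1\mathbf1^T$ is positive semidefinite. Take $R-1$ copies of $b$, and add Gaussian noise with this covariance across the copies, independently in each coordinate. Given $x$ and the schedule, the resulting vectors $\tilde b_t$ are independent with laws $\mathcal N(Ax,\lambda_tI)$. This device is known as data fission [14].

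For weights $W=\operatorname{diag}(w_i)$, write $\Sigma=I+AWA^T$. The *leverage* of column $i$ is $\mu_i=w_ia_i^T\Sigma^{-1}a_i<1$. The column is *active* if $w_i<w_{\max}$. Each column also has an *allowance* $c_i$. Start with $w_i=c_i=1/n$, and repeat the following for $t=1,2,\dots$.

1. While some active column has $\mu_i<c_i/2$, double its weight. Call the resulting matrices $W_t$ and $\Sigma_t$. If $t=R$, stop.
2. Form $b_t$ by adding independent $\mathcal N(0,\lambda_tAW_tA^T)$ noise to $\tilde b_t$, and compute
$$\zeta_{t,i}=\frac{a_i^T\Sigma_t^{-1}b_t}{(\lambda_ta_i^T\Sigma_t^{-1}a_i)^{1/2}}.$$
3. For each active column with $|\zeta_{t,i}|>\tau$, multiply $c_i$ by $\Gamma$.

The numbers $\zeta_{t,i}$ are the standardized entries of the regularized FOCUSS step $W_tA^T\Sigma_t^{-1}b_t$. Step 1 is a regularized form of Forster's scaling [15].

On stopping, return the set $T$ with probability $\det(A_T^TA_T)\prod_{i\in T}w_i/\det\Sigma_R$. This determinantal distribution can be sampled in polynomial time [16]. It satisfies the known identities (cf. [17])
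$$\mathbb E|T|=\sum_i\mu_i,\qquad\mathbb E\operatorname{dist}(y,\operatorname{span}A_T)^2=y^T\Sigma_R^{-1}y. \tag{11}$$
The first follows by differentiating $\ln\det\Sigma_R$ in the variables $\ln w_i$. The second follows by expanding $\det(\Sigma_R+yy^T)$ with the Cauchy–Binet formula.

Doubling a weight at most doubles its own leverage and cannot increase any other. Hence $\mu_i\le c_i$ always. After $\nu$ multiplications we have $c_i=2$, and the next execution of step 1 makes the column inactive.

There are $O(n^2)$ doublings, so the running time is polynomial. Polynomially many bits of precision suffice: the matrices $\Sigma_t$ have condition number $2^{O(n)}$, the variables $\zeta_{t,i}$ have bounded conditional densities, and the proof uses only $\mu_i\ge c_i/4$ for active columns after step 1.

### B. Analysis

Let $S$ be a support of size $k$ with independent amplitudes in $[-1,1]$. Put
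$$L=\ln k\,\ln\ln n+\sqrt{\ln n\,\ln\ln n},\qquad\epsilon=e^{-CL},$$
where $C$ is a sufficiently large constant depending only on $\kappa$. We assume that
$$\mathbb P(|x_i-u|\le\epsilon)\le\epsilon^\kappa\qquad\text{for all }i\in S,\ u\in\mathbb R. \tag{12}$$
This condition involves only one scale, so it permits discrete amplitudes.

For the analysis, continue the iteration through round $n+1$, drawing a fresh $b_t\sim\mathcal N(Ax,\lambda_t\Sigma_t)$ in every round. This does not change the law of the rounds actually executed. Define
$$h_{t,i}=a_i^T(\lambda_t\Sigma_t)^{-1}a_i,\qquad Y_{t,i}=1+\sum_{u\le t}\sqrt{h_{u,i}}.$$
The quantity $Y_{t,i}$ bounds the precision to which $x_i$ has been observed. The next lemma shows that a generating column becomes inactive before this precision reaches $1/\epsilon$.

*Lemma 5:* For each $i\in S$, with probability at least $1-0.04/k$, we have $Y_{t,i}<1/\epsilon$ in every round $t\le n+1$ in which column $i$ is active.

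*Proof:* Condition on the other amplitudes, and drop the index $i$ from $h,Y,\zeta$. Let $\mathcal F_t$ be generated by $X_u,b_u$ for $u\le t$. Put $q_t=\sqrt{h_t}/Y_{t-1}$, so that $Y_t=\prod_{u\le t}(1+q_u)$. Let $t^*$ be the first round with $Y_t\ge1/\epsilon$. Let $\mathcal B$ be the event that $t^*\le n+1$ and the column is active in round $t^*$.

*Comparison with a Gaussian amplitude.* Let $\mathbb P_0$ be the law of the process when $x_i$ is standard normal instead. Under $\mathbb P_0$, the posterior density $\varphi_t$ of $x_i$ given $\mathcal F_t$ is Gaussian, with inverse variance $1+\sum_{u\le t}h_u\le Y_t^2$.

The statistic $\zeta_t$ equals $\sqrt{h_t}\,x_i$, plus a known term, plus independent standard normal noise. Given $\mathcal F_{t-1}$ and $X_t$, it is therefore Gaussian with variance at least $q_t^2$. The conditional probability of $|\zeta_t|\le\tau$ is at most $\min(1,\tau/q_t)$. It follows that
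$$V_t=\prod_{u\le t}\frac{1+q_u\mathbf1\{|\zeta_u|\le\tau\}}{1+\min(q_u,\tau)}$$
is a nonnegative $\mathbb P_0$-supermartingale. Moreover, $Y_t=V_tU_t$, where
$$U_t=\prod_{u\le t}\big(1+\min(q_u,\tau)\big)\prod_{u\le t:\,|\zeta_u|>\tau}(1+q_u).$$

Let $\mathcal L$ be the true law of $x_i$. On $\mathcal F_t$, the likelihood ratio $d\mathbb P/d\mathbb P_0$ equals $\int(\varphi_t/\varphi_0)\,d\mathcal L$, and $\varphi_0>1/5$ on $[-1,1]$. By (12), an interval $I$ has mass at most $\epsilon^\kappa(1+|I|/(2\epsilon))$. Integrating over the superlevel sets of $\varphi_t$ gives
$$\int\varphi_t\,d\mathcal L\le\epsilon^\kappa\Big(\frac{Y_t}2+\frac1{2\epsilon}\Big).$$
At time $t^*$ the likelihood ratio is thus at most $5\epsilon^\kappa Y_{t^*}$. For any constant $\Lambda$, optional stopping gives
$$\mathbb P(\mathcal B,\ U_{t^*}\le\Lambda)\le5\epsilon^\kappa\Lambda\,\mathbb E_0[V_{t^*}\mathbf1_{\mathcal B}]\le5\epsilon^\kappa\Lambda. \tag{13}$$

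*Control of $U_{t^*}$.* Write $q_t=\bar q_te^{X_t}$, where $\bar q_t$ is determined by $\mathcal F_{t-1}$. Since the matrices $\Sigma_t\succeq I$ increase with $t$, (10) gives $\bar q_t\le2$. Put $\omega_t=\bar q_t^{\,\alpha}$ and $\Omega_t=\sum_{u\le t}\omega_u$. Then
$$\mathbb P(q_t>q\mid\mathcal F_{t-1})\le\omega_tq^{-\alpha},\quad\text{with equality for }q\ge2. \tag{14}$$
Let $\xi=\ln(100k)$. We apply the maximal inequality to three nonnegative supermartingales, each with failure probability $e^{-\xi}$.

Let $J_t$ count the rounds $u\le t$ with $q_u>e^{1/\alpha}$. By (14), $\exp(\Omega_t/5-J_t)$ is a supermartingale. Each counted round multiplies $Y$ by more than $e^{1/\alpha}$, so $J_{t^*}\le\alpha\ln(1/\epsilon)+1$. Hence
$$\Omega_{t^*}\le5\big(\alpha\ln(1/\epsilon)+1+\xi\big). \tag{15}$$

Next, let $\phi$ be nondecreasing and absolutely continuous with $\phi(0)=1$, and put $I(\phi)=\int_0^\infty\phi'(q)q^{-\alpha}dq$. By (14), $e^{-I(\phi)\Omega_t}\prod_{u\le t}\phi(q_u)$ is a supermartingale. We use
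$$\phi_1(q)=(1+\min(q,\tau))^{1/\ln(1+\tau)},\qquad\phi_2(q)=\max(1,q/q_*)^{\alpha/2},$$
where $q_*^\alpha=40/\kappa$. Since $\phi_1'\le1$ and $\phi_1\le e$, we have $I(\phi_1)\le4$. Direct integration gives $I(\phi_2)=\kappa/40$.

On $\mathcal B$, at most $\nu$ rounds up to $t^*$ have $|\zeta_u|>\tau$. Also, $1+q\le2q_*\max(1,q/q_*)$. Outside the three failure events, therefore,
$$\ln U_{t^*}\le(4\Omega_{t^*}+\xi)\ln(1+\tau)+\nu\ln(2q_*)+\frac2\alpha\Big(\frac\kappa{40}\Omega_{t^*}+\xi\Big).$$
Substituting (15) and the value of $\alpha$ gives
$$\ln U_{t^*}\le\tfrac\kappa2\ln(1/\epsilon)+C'L,$$
where $C'$ depends only on $\kappa$. By (13),
$$\mathbb P(\mathcal B)\le0.03/k+5\epsilon^{\kappa/2}e^{C'L}\le0.04/k$$
when $C$ is large enough. □

*Theorem 3:* Let $A$ be any dictionary with unit columns, let $S$ be any support of size $k$, and let $\sigma\in[2^{-n},1]$ be known. Suppose that the amplitudes on $S$ are independent, lie in $[-1,1]$, and satisfy (12). With probability at least $0.9$, the algorithm returns a set $T$ with
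$$|T|\le e^{3CL},\qquad\operatorname{dist}(Ax,\operatorname{span}A_T)\le\sigma e^{3CL}.$$

*Proof:* Write $y=Ax$. Except with probability $0.04$, the conclusion of Lemma 5 holds for all $i\in S$. An inactive column has $a_i^T\Sigma_t^{-1}a_i\le1/w_{\max}$, and hence $\sqrt{h_{t,i}}\le1/n$ for $t<R$. Thus $\sum_{t<R}\sqrt{h_{t,i}}\le1/\epsilon$ for each $i\in S$. The triangle inequality gives
$$\sum_{t<R}y^T(\lambda_t\Sigma_t)^{-1}y\le k^2/\epsilon^2. \tag{16}$$

If $i\in S$ is active in round $R$, then (10) and the monotonicity of $\Sigma_t$ give
$$\sigma^{-2}a_i^T\Sigma_R^{-1}a_i\le\sum_{t\le R}h_{t,i}\le\epsilon^{-2}.$$
If it is inactive, the left side is at most one. Consequently,
$$y^T\Sigma_R^{-1}y\le\sigma^2k^2/\epsilon^2. \tag{17}$$

The noise term in each $\zeta_{t,i}$ is conditionally standard normal. Except with probability $2/n^2$, all these terms with $t<R$ have modulus at most $\tau/2$. On this event, a column whose allowance is raised in round $t$ satisfies
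$$\lambda_tw_i\big(a_i^T(\lambda_t\Sigma_t)^{-1}y\big)^2\ge\mu_i\tau^2/4\ge c_i,$$
where $c_i$ is its allowance before the increase. Summed over all columns, the left side is at most $y^T(\lambda_t\Sigma_t)^{-1}y$. By (16), the final values satisfy
$$\sum_i\mu_i\le\sum_ic_i\le1+\Gamma k^2/\epsilon^2. \tag{18}$$

Apply Markov's inequality with factor $40$ to both parts of (11), using (17) and (18). Since $\Gamma k^2=e^{O(L)}$, the stated bounds follow for large $C$. The total failure probability is at most $0.04+2/n^2+0.05<0.1$. □

### C. The Threshold

*Corollary 1:* Let $e^{\sqrt{\ln n}}\le k\le n^{o(1/\ln\ln n)}$. Let the amplitudes be independent and uniform on $Q\ge2$ equally spaced levels from $-1$ to $1$.

(a) There is an absolute constant $C$ such that, if $Q\ge k^{C\ln\ln n}$, a polynomial-time algorithm selects $n^{o(1)}$ columns for every admissible dictionary, every support, and every $\sigma\in[2^{-n},1]$.

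(b) If $Q=k^{o(1)}$ and Hypothesis PC holds, then for every $D$ there is $c>0$ such that, with $m=\lceil n^c\rceil$, no algorithm with running time $n^D$ selects $m-2$ columns for all large $n$, all admissible dictionaries, and all supports at $\sigma=2^{-n}$. The same is true of $0.99m$ columns at $\sigma=2^{-\log^3n}$.

*Proof:* In this range, $L=O(\ln k\,\ln\ln n)=o(\ln n)$. If $Q\ge1/\epsilon$, an interval of length $2\epsilon$ has probability at most $2\epsilon\le\sqrt\epsilon$. Part (a) is therefore Theorem 3 with $\kappa=1/2$. Part (b) is Theorem 2 with $\pi=1/Q$. □

## VI. Conclusion

Under a strong planted clique hypothesis, the bound of $m$ columns proved for regularized FOCUSS is the best guarantee that any polynomial-time method can give for all admissible dictionaries. This holds for very sparse signals, and independent random signs improve it by at most one column. Finely quantized amplitudes change the picture. In the range of Corollary 1, the number of random bits needed per amplitude lies between constant multiples of $\log k$ and $\log k\,\log\log n$, where the lower constant depends on the exponent of the running time.

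The lower bounds use polynomially overcomplete dictionaries and worst-case supports. They concern methods that return a subset, and they do not exclude a dense estimate with small denoising error. The algorithm's guarantee is asymptotic and says little at small dimensions. We have not determined whether Theorem 2 holds at inverse-polynomial noise, or whether the factor $\log\log n$ in the threshold can be removed.
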